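# Which Partition Markov Models Are Exponential Families?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Partition Markov Model of order $M$ with $K$ parts, on a finite alphabet $A$, has $K(|A|-1)$ parameters, yet its likelihood involves $K|A|$ counts. We determine when the model, with strictly positive transition probabilities, is an exponential family of Markov kernels. For context trees, this is known to happen exactly when the contexts are the states of a finite-state machine. For arbitrary partitions, we prove that it happens exactly when the chain explores a multitype branching process whose types are the parts. Binary models with two parts then correspond to number-conserving cellular automata. Every exponential partition can be coarsened one merge at a time through exponential partitions, and the stationary probabilities of its parts satisfy an analogue of the Markov chain tree theorem. For fixed $A$ and $K\ge2$, the number of exponential partitions is doubly exponential in $M$, while the number of their information geometries is bounded independently of $M$.

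**Keywords:** Partition Markov Models; exponential families; conservation laws; branching processes; cellular automata

## 1. Introduction

García and González-López [1,2] describe a Markov chain of order $M$ by grouping the strings that have the same transition probabilities. The resulting Partition Markov Models are also called sparse Markov chains [3,4]. Work on them has concentrated on recovering the partition, which [1] does with the Bayesian Information Criterion, joining two parts at a time. That criterion was derived for exponential families [5], and the full Markov chains form such a family [6]. Tying transition probabilities generally leaves only a curved subfamily, in the sense of [7]. We ask which partitions give an exponential family. The answer decides, for instance, whether the fitted chain reproduces the observed frequencies of the parts.

The closest earlier result is due to Takeuchi and Kawabata [8] and Takeuchi and Nagaoka [9]. A context tree model is an exponential family if and only if it is an FSMX model, meaning that the current context and the new letter determine the next context. Type classes of context trees were counted in [10]. Watanabe and Wolfer [11] treated lumpable chains by a dimension criterion, and Görgen, Leonelli and Marigliano [12] studied the corresponding question for finite staged trees. To our knowledge, arbitrary partitions of $A^M$ have not been considered. We settle this case, for positive transition probabilities. For a fixed number of parts, finite-state machines account for only a bounded number of the doubly exponentially many solutions.

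Section 2 reduces the question to counting conservation laws and gives that count a statistical meaning. Section 3 contains the characterization by branching processes and its consequences. Section 4 presents models built from traffic rules, including one whose conservation laws come from no machine on its parts. Section 5 concludes. The proofs are in Appendixes A and B.

## 2. Preliminaries

Let $2\le|A|<\infty$, $M\ge1$ and $\mathcal S=A^M$. For $s=s_1^M$ and $a\in A$, write $s\cdot a=s_2^Ma$. The arcs $s\to s\cdot a$ make $\mathcal S$ a strongly connected graph. For $g:\mathcal S\to\mathbb R$, put
$$\nabla g(s,a)=g(s\cdot a)-g(s).$$

Let $\mathcal L$ be a partition of $\mathcal S$ with $K$ parts, and let $[s]$ be the part containing $s$. The model $\Theta(\mathcal L)$ consists of all strictly positive kernels with $P(a|s)=P(a|[s])$. We write $P(s)$ and $P(L)$ for stationary probabilities. Given a sample $x_1^n$, let $N_n(L,a)$ count the times $M<t\le n$ with $x_{t-M}^{t-1}\in L$ and $x_t=a$, and let $N_n(L)=\sum_aN_n(L,a)$. The same notation is used for single states. The maximum likelihood kernel is $\hat P_n(a|L)=N_n(L,a)/N_n(L)$.

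Let $\mathcal N$ be the space of functions $\nabla g+c$, with $c$ constant. The map $P\mapsto\ln P+\mathcal N$ is a diffeomorphism from the positive kernels onto $\mathbb R^{\mathcal S\times A}/\mathcal N$. *Exponential families* are the preimages of affine subspaces ([6]; see [11], Section 2.3).

**Definition 1.** *The partition $\mathcal L$ is:*

*(i) exponential, if $\Theta(\mathcal L)$ is an exponential family;*

*(ii) closed, if $[s\cdot a]$ is determined by $[s]$ and $a$.*

A *conservation law* is a function $f$ on $\mathcal L\times A$ such that $\sum_{L,a}f(L,a)N_n(L,a)$ is bounded over all samples of all lengths. Closed walks can be repeated, so this holds exactly when $f$ sums to zero on every closed walk. Equivalently, $f=\nabla g$ for some $g$ in
$$V(\mathcal L)=\{g:\ \nabla g(s,a)\text{ depends only on }([s],a)\}.$$
For such $g$ we write $\nabla g(L,a)$. There are $\dim V(\mathcal L)-1$ independent laws. Define the *defect* $\kappa=K-\dim V(\mathcal L)$.

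**Proposition 1.** *For every partition, $0\le\kappa\le K-1$, and:*

*(i) $\mathcal L$ is exponential if and only if $\kappa=0$;*

*(ii) the number of possible tables $(N_n(L,a))_{L,a}$ has exact order $n^{K(|A|-1)+\kappa}$;*

*(iii) under every $P\in\Theta(\mathcal L)$, the vector $\sqrt n\,\big(N_n(L)/n-\hat P_n(L)\big)_{L\in\mathcal L}$ has a centered normal limit whose covariance has rank $\kappa$. If $\kappa=0$, then $N_n(L)/n-\hat P_n(L)=O_P(1/n)$.*

**Proof.** See Appendix A.1. □

Item (i) is a dimension argument of the kind used in [11]. Closed partitions are exponential, because $V(\mathcal L)$ then contains every function that is constant on parts.

## 3. The Structure of Exponential Partitions

From now on $K\ge2$. Fix any letter $o$, and put $L_0=[o^M]$ and $\mathcal L'=\mathcal L\setminus\{L_0\}$. Let $e_L$, $L\in\mathcal L'$, be the unit vectors of $\mathbb R^{\mathcal L'}$, and set $e_{L_0}=0$.

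### 3.1. Branching Representations

**Definition 2.** *A branching representation of $\mathcal L$, rooted at $o$, consists of an offspring rule $w:\mathcal L\times A\to\mathbb Z_{\ge0}^{\mathcal L'}$ and a backlog $G:\mathcal S\to\mathbb Z_{\ge0}^{\mathcal L'}$ such that, for all $s$ and $a$,*
$$G(o^M)=0,\qquad G(s)\ge e_{[s]},\qquad G(s\cdot a)=G(s)-e_{[s]}+w([s],a).\tag{1}$$

Think of $G_L(s)$ as the number of waiting individuals of type $L$. A visit to $L\in\mathcal L'$ serves one of them. That individual draws a letter $a$ from $P(\cdot|L)$ and is replaced by the children $w(L,a)$. A visit to $L_0$ brings immigrants instead. Thus the chain explores a multitype Galton–Watson forest, and its last $M$ letters decide which type is served next.

There is a canonical candidate for the backlog. For $L\in\mathcal L'$, let $G^*_L(s)$ be the least number of visits to $L$ made by a path from $s$ to $o^M$, counting the initial state.

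**Theorem 1.** *For every partition $\mathcal L$ of $A^M$ with $K\ge2$ parts and every letter $o$, the following are equivalent:*

*(i) $\mathcal L$ is exponential;*

*(ii) $\mathcal L$ has a branching representation rooted at $o$;*

*(iii) $G_L^*\in V(\mathcal L)$ for every $L\in\mathcal L'$.*

*In that case, $G^*$ is the backlog of a branching representation.*

**Proof.** See Appendix A.2. □

**Remark 1.** *Condition (iii) can be tested by $K-1$ shortest path computations with costs zero and one, in $O(K|A|^{M+1})$ operations. The proof uses policy improvement, as in [13]. The condition $\kappa=0$ is analogous to the rank condition for free-choice Petri nets [14].*

### 3.2. Merging Parts

As in [1], let $\mathcal L^{ij}$ be the partition obtained by joining $L_i$ and $L_j$. For closed partitions, the next result is a classical reduction of definite automata [15].

**Theorem 2.** *If $\mathcal L$ is exponential and $K\ge2$, then $\mathcal L^{ij}$ is exponential for some $i\ne j$. Hence $\mathcal L$ has exponential coarsenings with every smaller number of parts.*

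**Corollary 1.** *A partition $\{Y,\mathcal S\setminus Y\}$ with two parts is exponential if and only if there is a nonempty proper subset $B\subset A$ with the following property: in every cyclic word, the number of length-$M$ windows in $Y$ equals the number of letters in $B$. Necessarily, $B=\{a:a^M\in Y\}$.*

**Proof.** Both statements are proved in Appendix A.3. □

For $A=\{0,1\}$, let $Y$ be the part containing $1^M$. The condition says that $1_Y$ is a *number-conserving cellular automaton rule* with $M$ inputs. By the enumeration of Boccara and Fukś [16], there are exactly $5$, $22$ and $428$ exponential binary partitions with two parts for $M=3$, $4$ and $5$.

**Example 1.** *Example 2 of [1] replaces the context tree $\{0,01,011,111\}$ by the partition that separates $011$ from all other strings. The tree is closed, hence exponential. The coarser partition puts $000$ and $111$ together, so it is not exponential.*

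### 3.3. Rigidity and Abundance

Definition 2 allows arbitrarily many children. Finite memory turns out to force much more structure.

A *policy* is a map $\tau:\mathcal L\to A$. Given an offspring rule, let $H_\tau$ be the directed multigraph on $\mathcal L$ with $w_C(L,\tau(L))$ arcs from $L$ to $C\in\mathcal L'$. A *blocking path* is a simple path of $H_\tau$ that starts at $L_0$ and meets every directed cycle, including loops. It may have length zero, and parallel arcs give different paths.

**Theorem 3.** *Let $\mathcal L$ be an exponential partition with $K\ge2$ parts. In every branching representation:*

*(i) all entries of $w$ are $0$ or $1$;*

*(ii) for each policy $\tau$ and each part $C$, at most one blocking path ends at $C$;*

*(iii) if $T_C$ is the set of policies for which such a path exists, then for all $P\in\Theta(\mathcal L)$,*
$$P(C)=\frac{\Delta_C(P)}{\sum_{D\in\mathcal L}\Delta_D(P)},\qquad \Delta_C(P)=\sum_{\tau\in T_C}\ \prod_{L\in\mathcal L}P(\tau(L)|L).\tag{2}$$

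**Proof.** See Appendix A.4. □

Equation (2) is an analogue of the Markov chain tree theorem [17]. It involves a graph with only $K$ vertices, although the sequence of visited parts need not be a Markov chain.

**Corollary 2.** *Fix $A$ and $K\ge2$. The exponential partitions with $K$ parts, of all orders $M$, fall into at most $2^{K(K-1)|A|}$ classes. Within a class, after numbering the parts, the stationary probabilities of the parts, the entropy rate and the relative entropy rate are the same functions of the parameters. Every part contains at least a fraction $1/(K|A|^{K-1})$ of $\mathcal S$.*

**Proof.** Classify by $w$ and apply (2). The two rates are $\sum_LP(L)H(P(\cdot|L))$ and $\sum_LP(L)D(P(\cdot|L)\|Q(\cdot|L))$. For uniform $P$, Equation (2) gives $|C|/|\mathcal S|=|T_C|/\sum_D|T_D|$. The denominator is at most $K|A|^K$. The numerator is at least $|A|$, since $T_C$ is nonempty and membership does not depend on $\tau(C)$. □

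In particular, models in the same class have the same Fisher metric.

**Remark 2.** *Finite memory is essential in Theorem 3. Take a machine with states $0,1,2$ and parts $\{0,1\}$ and $\{2\}$. Letter $1$ sends $c$ to $\min(c+1,2)$. Letter $0$ fixes $0$ and $1$, and sends $2$ to $0$. With state $2$ in place of $o^M$, the backlog $2-c$ satisfies (1), and one entry of $w$ equals $2$.*

Although the geometries are few, the partitions are plentiful.

**Theorem 4.** *For $K\ge2$ and $M\ge2K-1$, at least $2^{|A|^{M-2K+1}}/K!$ partitions of $A^M$ with $K$ parts are exponential. At most $K^{K|A|}$ are closed.*

**Proof.** See Appendix A.5. □

## 4. Models from Traffic Rules

Table 1 lists the five exponential binary partitions with $K=2$ and $M=3$. In each, the letter $1$ creates one individual and a visit to $Y$ removes one. With $p=P(1|\mathcal S\setminus Y)$ and $q=P(1|Y)$, all five have $P(Y)=p/(p+1-q)$. Only the first is closed.

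**Table 1.** Exponential partitions $\{Y,\mathcal S\setminus Y\}$ of $\{0,1\}^3$.

| Model | $Y$ | Backlog |
|---|---|---|
| First-order chain | $s_3=1$ | $s_3$ |
| Two interleaved chains | $s_2=1$ | $s_2+s_3$ |
| Three interleaved chains | $s_1=1$ | $s_1+s_2+s_3$ |
| Traffic rule 184 | $011,100,101,111$ | $s_1(1-s_2)+s_2+s_3$ |
| Traffic rule 226 | $001,101,110,111$ | $s_1s_2+s_3$ |

These models share the conservation law of a two-state machine. One might guess that the laws of an exponential partition are always the flow equations $\theta(\delta(L,a))-\theta(L)$, $\theta\in\mathbb R^{\mathcal L}$, of some machine $\delta:\mathcal L\times A\to\mathcal L$. The following model shows that this is false.

Take $A=\{0,1,2\}$ and $M=6$. Each $z$ below stands independently for $0$ or $2$, and $*$ stands for any letter. Define sets of states by their suffixes:
$$Y=\{11,\ 1z*\},\qquad L_1=\{zzz1,\ 1z1z,\ 11z\},\qquad L_2=\{zzz12*,\ 1z1z2,\ 11z2\}.$$
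The patterns within each list are disjoint, $L_1\cap Y=\emptyset$, and $L_2\subset Y$. Put $L_3=Y\setminus L_2$ and $L_0=\mathcal S\setminus(Y\cup L_1)$. Let $\#$ count occurrences in the sample, and let $\approx$ mean equality up to a bounded error. Then
$$N_n(Y)\approx\#1,\qquad N_n(L_1)\approx N_n(L_0,1)+N_n(L_1,1),\qquad N_n(L_2)\approx N_n(L_1,2).$$
The first and third relations are immediate. In the second, the right side is $\approx\#zzz1+\#zz11+\#1z1$. It agrees with the left side because $\#1z1\approx\#1z1z+\#1z11$ and $\#zz11+\#1z11\approx\#z11\approx\#11z$.

The three laws are independent, so the partition is exponential. Subtracting the second and third from the first gives the rule in Table 2.

**Table 2.** Children of each type.

| Part | Letter $0$ | Letter $1$ | Letter $2$ |
|---|---|---|---|
| $L_0$ | none | $L_1$ | none |
| $L_1$ | $L_3$ | $L_1,L_3$ | $L_2$ |
| $L_2$ | none | $L_3$ | none |
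| $L_3$ | none | $L_3$ | none |

The backlogs of $L_1$ and $L_2$ count the visits made while zeros are appended. That of $L_3$ counts the visits made while twos are appended.

If these laws were flow equations, there would be four points $u_L\in\mathbb R^3$ with $\nabla G(L,a)=u_{\delta(L,a)}-u_L$. Translate so that $u_{L_1}=0$, and write $e_i=e_{L_i}$. The row of $L_1$ forces the other three points to be $e_3-e_1$, $e_3$ and $e_2-e_1$. But $\nabla G(L_2,0)=-e_2$ is not a difference of two of these four points.

## 5. Conclusions

With positive transition probabilities, a Partition Markov Model is an exponential family exactly when it has a branching representation (Theorem 1). This extends the known classification from context trees to all partitions. The exponential partitions are compatible with stepwise merging (Theorem 2). For a fixed number of parts, they have finitely many geometries (Theorem 3 and Corollary 2) and far outnumber the closed partitions (Theorem 4). We have not determined which abstract offspring rules occur for some order $M$, and we have not treated forbidden transitions.

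## Appendix A. Proofs

Write $V=V(\mathcal L)$ and $Pg(s)=\sum_aP(a|s)g(s\cdot a)$. The *orbits* of a policy $\tau$ are those of the map $s\mapsto s\cdot\tau([s])$. Call $\tau$ *proper* for $o$ if $\tau(L_0)=o$ and every orbit reaches $o^M$. The constant policy $o$ is proper. For proper $\tau$ and $L\in\mathcal L'$, let $n_L^\tau(s)$ be the number of visits to $L$ along the orbit of $s$.

### Appendix A.1. Proof of Proposition 1

The space $V$ contains the constants, and $\dim V\le K$ by Lemma B1.

(i) Let $\mathcal E$ be the space of functions of $([s],a)$. The vectors $(\ln p(a))_a$, for positive distributions $p$, lie in no affine hyperplane, as one sees by letting one $p(a)$ tend to zero. Hence the image of $\Theta(\mathcal L)$ has affine hull $(\mathcal E+\mathcal N)/\mathcal N$.

A gradient vanishes on the loop at $o^M$, so it cannot be a nonzero constant. Therefore $\dim(\mathcal E\cap\mathcal N)=\dim V$, and the hull has dimension $K(|A|-1)+\kappa$. The image is a closed submanifold of dimension $K(|A|-1)$. If it is affine, then $\kappa=0$. Conversely, if $\kappa=0$, the image is open and closed in its hull, so the two coincide.

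(ii) Put $r=K(|A|-1)+\kappa$. The orthogonal complement of the laws has dimension $r+1$. The tables lie within bounded distance of it and have total $n-M$, so there are $O(n^r)$ of them.

The tables of closed walks based at $o^M$ span this complement. Choose a basis of them that includes the loop at $o^M$. Concatenate up to $\varepsilon n$ copies of each of the other $r$ walks, and fill the remaining length with the loop. For small $\varepsilon>0$, this gives at least $\lfloor\varepsilon n\rfloor^r$ different tables.

(iii) Let $u$ be constant on parts. Solve $h-Ph=u-\mathbb E_Pu$ with $h(o^M)=0$, and define
$$D(s,a)=h(s\cdot a)-Ph(s),\qquad R(s,a)=D(s,a)-\sum_{s'\in[s]}\frac{P(s')}{P([s])}D(s',a).$$
Both $D(s,\cdot)$ and $R(s,\cdot)$ have mean zero under $P(\cdot|s)$. Moreover, $D-R\in\mathcal E$ and $\sum_{s\in L}P(s)R(s,a)=0$.

Use hats for the same objects computed from $\hat P_n$. They exist with probability tending to one and converge in probability. Telescoping, and then using $N_n(L,a)=N_n(L)\hat P_n(a|L)$ to remove $\hat D-\hat R$, we get
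$$\sum_Lu(L)\big(N_n(L)-n\hat P_n(L)\big)=\sum_{s,a}N_n(s,a)\hat R(s,a)+O_P(1).$$
The sum on the right equals
$$\sum_{s,a}\big(N_n(s,a)-N_n(s)P(a|s)\big)\hat R(s,a)+\sum_{L,a}(P-\hat P_n)(a|L)\sum_{s\in L}N_n(s)\hat R(s,a).$$
The second term is $O_P(n^{-1/2})\,o_P(n)$. By the martingale central limit theorem, the first term divided by $\sqrt n$ is asymptotically normal with variance $\mathbb E_PR^2$.

This variance vanishes exactly when $D\in\mathcal E$, that is, when $h\in V$. The corresponding $u$ are the functions $c+g-Pg$ with $g\in V$, which form a space of dimension $\dim V$. So the covariance has rank $\kappa$. If $\kappa=0$, the same argument applied to $\hat P_n$ gives $\hat R=0$. □

### Appendix A.2. Proof of Theorem 1

(i)⇒(iii). Fix $L\in\mathcal L'$, and choose a proper policy $\tau$ minimizing $\sum_sn_L^\tau(s)$. By Lemma B1, $g=n_L^\tau$ lies in $V$. Define
$$r(C,a)=\nabla g(C,a)+1\{C=L\}.$$
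Then $r(C,\tau(C))=0$ for every $C$, and $r(L_0,a)=g(o^M\cdot a)\ge0$. Along any path from $s$ to $o^M$,
$$\sum r=(\text{number of visits to }L)-g(s).\tag{A1}$$

Suppose that $r(C,b)<0$, so that $C\ne L_0$. Obtain $\tau'$ from $\tau$ by setting $\tau'(C)=b$. Along a periodic orbit of $\tau'$, the sum of $r$ is the number of visits to $L$, which is nonnegative. Every term is nonpositive, and the terms at $C$ are negative. The orbit therefore avoids $C$. It is then a periodic orbit of $\tau$, so it is $\{o^M\}$. Hence $\tau'$ is proper.

By (A1), $n_L^{\tau'}\le g$, with strict inequality on $C$. This contradicts the choice of $\tau$. Thus $r\ge0$, and (A1) gives $G_L^*=g\in V$.

(iii)⇒(ii). Put $w(C,a)=\nabla G^*(C,a)+e_C$. Prefixing a letter to a path shows that $G_L^*(s)\le1_L(s)+G_L^*(s\cdot a)$, so $w\ge0$. The other conditions in (1) follow from the definition of $G^*$.

(ii)⇒(i). Apply Lemma B2 and Proposition 1(i). □

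### Appendix A.3. Proofs of Theorem 2 and Corollary 1

Let $m\ge1$ be the least integer such that $[s]$ depends only on the last $m$ letters of $s$. The functions $n_L^o$ depend only on those letters. By Lemma B1, so does every $g\in V$.

By minimality of $m$, there are states $s\in L_i$ and $s'\in L_j$, with $i\ne j$, that agree in their last $m-1$ letters. For every $g\in V$ and $a\in A$ we have $g(s\cdot a)=g(s'\cdot a)$, and therefore
$$\nabla g(L_i,a)-\nabla g(L_j,a)=g(s')-g(s).\tag{A2}$$
So $V(\mathcal L^{ij})$ contains $\{g\in V:g(s)=g(s')\}$, which has dimension at least $K-1$. This proves Theorem 2.

Now let $\{Y,\mathcal S\setminus Y\}$ be exponential, and take a nonconstant $g\in V$. The right side of (A2) is nonzero, since $V(\{\mathcal S\})$ contains only constants. After scaling,
$$\nabla g(s,a)=\varphi(a)-1_Y(s)$$
for all $s,a$ and some function $\varphi$. Taking $s=a^M$ gives $\varphi=1_B$, where $B=\{a:a^M\in Y\}$.

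A nonzero gradient on a strongly connected graph takes both signs, so $B$ is neither empty nor $A$. Summing around a cyclic word gives the stated identity. Conversely, that identity makes $1_B(a)-1_Y(s)$ a nonzero conservation law, so $\kappa=0$. □

### Appendix A.4. Proof of Theorem 3

*Step 1: cofactors.* We allow zero probabilities in the following definitions, so that policies are special kernels. For $L,C\in\mathcal L'$, put
$$W_P(L,C)=\sum_aP(a|L)w_C(L,a),\qquad v_P(C)=\sum_aP(a|L_0)w_C(L_0,a).$$
For this proof, define
$$\Delta_{L_0}(P)=\det(I-W_P),\qquad(\Delta_C(P))_{C\in\mathcal L'}=v_P\operatorname{adj}(I-W_P).$$
Up to sign, $\Delta_C(P)$ is the determinant with rows $\sum_aP(a|L)\nabla G(L,a)$, $L\ne C$. By multilinearity,
$$\Delta_C(P)=\sum_\tau\Delta_C(\tau)\prod_LP(\tau(L)|L).\tag{A3}$$

Let $P\in\Theta(\mathcal L)$ and $\pi=(P(L))_{L\in\mathcal L'}$. Stationarity gives $\pi(I-W_P)=P(L_0)v_P\ge0$. Since $\pi>0$, the spectral radius of $W_P$ is at most one. By continuity, the same holds for every $W_\tau$.

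Suppose that $(I-W_P)\theta=0$, and let $g=\langle\theta,G\rangle$. Then $g-Pg$ vanishes outside $L_0$, is constant on $L_0$, and has stationary mean zero. So $g=Pg$, hence $g$ is constant, and $\theta=0$ by Lemma B2. Thus $I-W_P$ is invertible and
$$P(C)/P(L_0)=\Delta_C(P)/\Delta_{L_0}(P).\tag{A4}$$

*Step 2: counting paths.* Let $H$ be the union of the graphs $H_\tau$, and call its strongly connected components in $\mathcal L'$ *classes*. We claim that, in $H_\tau$, every vertex has at most one arc into its own class.

Suppose instead that a letter gives $C$ two such arcs. Assign that letter to $C$. To each other vertex of the class, assign a letter providing the first arc of a shortest path to $C$. The resulting graph has two different first-return walks at $C$. Its number of closed walks then grows exponentially, contrary to the spectral radius bound.

Consequently, $W_\tau$ is block triangular, and its diagonal blocks are matrices of partial maps. For every $X\subseteq\mathcal L'$,
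$$\det(I-W_\tau|_X)=1\{H_\tau\text{ has no cycle in }X\}.\tag{A5}$$
By the Leibniz formula, $\operatorname{adj}(I-W_\tau)_{D,C}$ is the sum of $\det(I-W_\tau|_{\mathcal L'\setminus\gamma})$ over the simple paths $\gamma$ from $D$ to $C$. Hence
$$\Delta_C(\tau)=\text{the number of blocking paths ending at }C.\tag{A6}$$

*Step 3: parts containing a constant string.* Let $b$ be any letter and $E=[b^M]$. Theorem 1 provides a second representation $(w',G')$, rooted at $b$. By Lemma B2, the coordinates of $G$ and of $G'$ are two $\mathbb Z$-bases of the integer-valued elements of $V$, modulo constants. So $\nabla G$ and $\nabla G'$ differ by a matrix of determinant $\pm1$. Applying (A5) to the second representation gives, for every $\tau$,
$$\Delta_E(\tau)=|\det(I-W'_\tau)|\le1.\tag{A7}$$

By Lemma B1 with root $b$, the vectors $\nabla G(L,b)$, $L\ne[b^M]$, are linearly independent. For $b=o$, this and (A5) show that $H_o$ is acyclic.

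*Step 4: every type leads to such a part.* Fix $C\in\mathcal L'$, and let $\Lambda\subseteq\mathcal L'$ be the set of vertices reachable from $C$ in $H$, including $C$. We show that $\Lambda$ contains some $[b^M]$.

By Theorem 2 and Corollary 1, there is a law $1_B(a)-1_Y(s)$, where $Y$ is a union of parts and $\emptyset\ne B\subsetneq A$. Write it as $\nabla\langle\theta,G\rangle$. Then $(I-W_a)\theta=1_Y-1_B(a)$ on $\mathcal L'$ for each constant policy $a$. If $H_a$ has no cycle in $\Lambda$, this gives the finite sum
$$\theta_C=\sum_{k\ge0}\big(W_a^k(1_Y-1_B(a))\big)(C).$$
For $a\notin B$ the sum is at least $1_Y(C)$. For $a\in B$ it is at most $1_Y(C)-1$. These bounds are incompatible, so some $H_b$ has a cycle in $\Lambda$.

The vectors $\nabla G(L,b)$, $L\in\Lambda$, are supported in $\Lambda$, so they are dependent by (A5). Step 3 now forces $[b^M]\in\Lambda$.

*Step 5: uniqueness.* No arc enters $L_0$, so (ii) holds for $C=L_0$. Suppose that $H_\tau$ has two blocking paths $\gamma_1,\gamma_2$ ending at $C\in\mathcal L'$. Let $\Gamma_1$ be the class of $C$, and let $\eta_i$ be the segment of $\gamma_i$ up to its first vertex in $\Gamma_1$. By Step 2, $\eta_i$ determines $\gamma_i$, so $\eta_1\ne\eta_2$. Only the last vertex of $\eta_i$ lies in $\Lambda$.

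By Step 4, there is a path in $H$ from $C$ to some $E=[b^M]$. Let it cross the classes $\Gamma_1,\dots,\Gamma_k$, and let $D_j$ be its last vertex in $\Gamma_j$, so that $D_k=E$. Define $\tau'$ to equal $\tau$ outside $\Lambda$, and inside $\Lambda$ as follows:

- at $D_j$ with $j<k$, choose a letter giving an arc into $\Gamma_{j+1}$;
- at each vertex of $\Gamma_j\setminus\{D_j\}$, choose a letter giving the first arc of a shortest path to $D_j$;
- at the remaining vertices, choose $o$.

By Step 2, every cycle of $H_{\tau'}$ in $\Gamma_j$ contains $D_j$. The other classes in $\Lambda$ contain no cycle, since $H_o$ is acyclic. Cycles outside $\Lambda$ are cycles of $H_\tau$, so they meet both $\eta_1$ and $\eta_2$.

Continuing each $\eta_i$ through $D_1,\dots,D_k$ therefore gives two blocking paths of $H_{\tau'}$ ending at $E$. This contradicts (A6) and (A7), and proves (ii). Item (iii) follows from (A3), (A4) and (A6).

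*Step 6: offspring.* Suppose that $w_C(L,a)\ge2$. By (iii), $T_L$ is nonempty, so $H$ contains a simple path from $L_0$ to $L$. This path avoids $C$, since otherwise $C$ and $L$ would share a class, contrary to Step 2.

Choose a policy that realizes the path, equals $a$ at $L$, and equals $o$ elsewhere. Every cycle meets the path, because $H_o$ is acyclic. Two parallel arcs from $L$ to $C$ then give two blocking paths, contradicting (ii). This proves (i). □

### Appendix A.5. Proof of Theorem 4

A closed partition is determined by its transition table, because reading $s$ from any part leads to $[s]$. There are at most $K^{K|A|}$ tables.

For the lower bound, call one letter $1$. On $Q=\{0,\dots,K-1\}$, set $\delta(j,1)=\min(j+1,K-1)$, and $\delta(j,a)=0$ for $a\ne1$. For a bi-infinite sequence $x$, let $q_t$ be the length of the initial run of ones in the list $x_{t-2},x_{t-4},\dots,x_{t-2K+2}$. Then $q_{t+2}=\delta(q_t,x_t)$.

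The values $q_t$ and $q_{t+1}$ depend on disjoint subsets of the $2K-2$ letters before time $t$. Hence the set $U\subseteq A^{M-1}$ of windows $x_{t-M+1}^{t-1}$ with $(q_t,q_{t+1})=(K-1,K-2)$ has at least $|A|^{M-2K+1}$ elements. For any $Z\subseteq U$, define
$$\zeta_t=1\{x_{t-M+1}^{t-1}\in Z\},\qquad \ell_t=q_t-\zeta_t+\zeta_{t-1}.$$
The sequence $\ell$ arises from $q$ by swapping disjoint adjacent pairs $(K-1,K-2)$. Thus $\ell_t$ is a function of $x_{t-M}^{t-1}$ that takes every value in $Q$, and it defines a partition with $K$ parts.

Since $\delta(K-1,\cdot)=\delta(K-2,\cdot)$, every $\theta\in\mathbb R^Q$ satisfies
$$\theta(\delta(\ell_t,x_t))-\theta(\ell_t)=\theta(q_{t+2})-\theta(q_t)+\big(\theta(K-1)-\theta(K-2)\big)(\zeta_t-\zeta_{t-1}).$$
The right side telescopes, so the left side is a conservation law. This law vanishes only for constant $\theta$. There are thus $K-1$ independent laws, and the partition is exponential.

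Finally, the labelling determines $Z$, since $\zeta_t=1$ exactly when $\ell_t<q_t$. Each partition has $K!$ labellings, which gives the bound. □

## Appendix B. Auxiliary Results

**Lemma B1.** *If $\tau$ is proper for $o$, the kernel of the map*
$$V\to\mathbb R^{\mathcal L'},\qquad g\mapsto\big(-\nabla g(L,\tau(L))\big)_{L\in\mathcal L'},$$
*consists of the constants. Hence $\dim V\le K$. If $\dim V=K$, the functions $n_L^\tau$, $L\in\mathcal L'$, together with the constant $1$, form a basis of $V$.*

**Proof.** Every $g\in V$ has $\nabla g(L_0,o)=0$, since $o^M\cdot o=o^M$. An element of the kernel is therefore constant along orbits, and all orbits reach $o^M$. If $\dim V=K$, the map is onto. Summing along orbits shows that the preimage of $e_L$ vanishing at $o^M$ is $n_L^\tau$. □

**Lemma B2.** *If $(w,G)$ is a branching representation rooted at $o$, then $\dim V=K$. The coordinates of $G$ form a $\mathbb Z$-basis of the integer-valued elements of $V$ that vanish at $o^M$.*

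**Proof.** By (1), each $G_C$ lies in $V$. For $L\in\mathcal L'$, choose a state $s_L\in L$ at minimal distance $d(L)$ to $o^M$. A shortest path from $s_L$ visits $L$ once, and visits no other part $C$ with $d(C)\ge d(L)$.

The coordinate $G_C$ decreases only at visits to $C$, and then by at most one. Since $G(o^M)=0$ and $G(s_L)\ge e_L$, it follows that $G_L(s_L)=1$ and that $G_C(s_L)=0$ for those other parts $C$. Ordered by $d$, the integer matrix $(G_C(s_L))$ is triangular with unit diagonal. Together with $\dim V\le K$, this proves both claims. □

## References

1. García, J.E.; González-López, V.A. Consistent estimation of Partition Markov Models. *Entropy* **2017**, *19*, 160.
2. García, J.E.; González-López, V.A. Minimal Markov models. arXiv:1002.0729, 2010.
3. Jääskinen, V.; Xiong, J.; Corander, J.; Koski, T. Sparse Markov chains for sequence data. *Scand. J. Stat.* **2014**, *41*, 639–655.
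4. Majumder, T.; Lahiri, S.; Martin, D. Fitting sparse Markov models to categorical time series using convex clustering. arXiv:2202.05485, 2022.
5. Schwarz, G. Estimating the dimension of a model. *Ann. Stat.* **1978**, *6*, 461–464.
6. Nagaoka, H. The exponential family of Markov chains and its information geometry. In Proceedings of the 28th Symposium on Information Theory and Its Applications, 2005; arXiv:1701.06119.
7. Hayashi, M.; Watanabe, S. Information geometry approach to parameter estimation in Markov chains. *Ann. Stat.* **2016**, *44*, 1495–1535.
8. Takeuchi, J.; Kawabata, T. Exponential curvature of Markov models. In Proceedings of the IEEE International Symposium on Information Theory, 2007.
9. Takeuchi, J.; Nagaoka, H. Information geometry of the family of Markov kernels defined by a context tree. In Proceedings of the IEEE Information Theory Workshop, 2017.
10. Martín, Á.; Seroussi, G.; Weinberger, M.J. Type classes of context trees. *IEEE Trans. Inf. Theory* **2012**, *58*, 4077–4093.
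11. Watanabe, S.; Wolfer, G. Characterization of exponential families of lumpable stochastic matrices. arXiv:2412.08400, 2024.
12. Görgen, C.; Leonelli, M.; Marigliano, O. The curved exponential family of a staged tree. *Electron. J. Stat.* **2022**, *16*, 2607–2620.
13. Bertsekas, D.P.; Tsitsiklis, J.N. An analysis of stochastic shortest path problems. *Math. Oper. Res.* **1991**, *16*, 580–595.
14. Desel, J.; Esparza, J. *Free Choice Petri Nets*; Cambridge University Press: Cambridge, UK, 1995.
15. Perles, M.; Rabin, M.O.; Shamir, E. The theory of definite automata. *IEEE Trans. Electron. Comput.* **1963**, *12*, 233–243.
16. Boccara, N.; Fukś, H. Cellular automaton rules conserving the number of active sites. *J. Phys. A* **1998**, *31*, 6007–6018.
17. Anantharam, V.; Tsoucas, P. A proof of the Markov chain tree theorem. *Stat. Probab. Lett.* **1989**, *8*, 189–192.
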